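# Multi-sensor Coordination with Unequal Energy Budgets: When a Correlated Equilibrium Benefits Every Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensors with average power budgets that send state estimates over one interference channel, with a packet arrival probability that is strictly increasing and strictly convex in the SINR. For equal normalized budgets, Ding, Li, Dey and Shi (2017) stated that a certain correlated equilibrium (CE) is better than the Nash equilibrium (NE) for every sensor. We show that this comparison needs further hypotheses, and we remove the restriction on the budgets. For arbitrary budgets and channel gains, an explicit CE is strictly better than the NE for every sensor if the sensors' power ranges, in decibels, are within a factor of two of each other, or if the total received power at the lowest levels is at most the noise power. Neither constant can be improved uniformly in the number of sensors. If all sensors can stay silent, a second CE recovers an explicit fraction of each sensor's interference loss, and this fraction is the best that can be guaranteed from the budgets alone. Finally, for an analytic arrival function and any number of sensors other than three, a strictly better CE exists at all but finitely many noise levels. With three sensors this can fail.

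## 1. Introduction

In many cyber-physical systems, battery-powered sensors report to an estimator over a common wireless channel. A sensor that raises its power delivers more packets, but it drains its battery and interferes with the others. When each sensor cares only about its own estimation error, power selection becomes a game.

The correlated equilibrium of Aumann (1974) offers a way to reduce interference without enforcement: a mediator recommends actions that no player wishes to change. Altman et al. (2006) applied it to slotted ALOHA using a common random signal. Berri et al. (2020) computed CEs of power control games with an energy price and reported numerical gains. Rudov et al. (2026) proved that in generic finite games an NE can be Pareto improved by correlation when sufficiently many players randomize. Their genericity refers to the space of all payoff tables, so it does not decide the question for SINR payoffs.

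The closest work is Ding et al. (2017), whose model we use. They determined the NE under energy budgets. Their main result, Theorem 4.6, assumes that all sensors have the same normalized budget. It gives a CE based on a common signal and states that every sensor prefers it to the NE.

The difficulty in such a comparison is the effect on third parties. When two sensors avoid each other, the interference seen by a third becomes less variable, and this *lowers* its expected arrival probability. Indeed, the policy of Ding et al. can be worse than the NE for every sensor (Section 5.1). In some games satisfying their hypotheses, no CE at all is a Pareto improvement (Theorem 4.4).

The contributions of this paper, all for arbitrary budgets, are as follows.

- We describe every CE of the constrained game (Theorem 4.1).
- We give a closed-form CE that strictly benefits every sensor when the power ranges in decibels are within a factor of two, when the total lowest received power is at most the noise power, or when there are two sensors (Theorem 4.3). The constants in the first two conditions are optimal when the number of sensors is unrestricted (Theorem 4.4).
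- When all sensors can stay silent, we determine the largest fraction of the interference loss that a CE can be guaranteed to recover for each of them, given the budgets (Theorem 4.5).
- For at least four sensors and an analytic arrival function, no condition on the power levels is needed, except at finitely many noise levels (Theorem 4.6). Three sensors are a real exception (Section 5.2).

Sections 2 and 3 describe the system and the game. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes.

*Notations:* $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, $x^+=\max(x,0)$, $\mathbb 1[\cdot]$ is an indicator, and $\delta_z$ is the unit mass at $z$. A vector $z\in\{0,1\}^N$ is identified with the set $\{i:z_i=1\}$.

## 2. Problem Setup

### 2.1 Local Kalman Filter

Sensor $i$ observes the linear Gaussian system
$$x_i(k+1)=A_ix_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+\nu_i(k),$$
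where $\omega_i(k)$ has covariance $Q_i$. It runs a steady-state Kalman filter with error covariance $\overline P_i$. Let $\mathcal H_i(X)=A_iXA_i'+Q_i$. As in Ding et al. (2017, Lemma 2.1), we take $\operatorname{Tr}\mathcal H_i^t(\overline P_i)$ to be strictly increasing in $t$.

### 2.2 Communication Model

Sensor $i$ transmits its estimate with power $a_i$. The received power is $q_i=h_ia_i$, where $h_i>0$ is the channel gain. With noise power $\sigma^2>0$, the signal-to-interference-and-noise ratio (SINR) and the arrival probability are
$$\gamma_i=\frac{q_i}{\sigma^2+\sum_{j\ne i}q_j},\qquad v_i=g(\gamma_i).$$
In the notation of Ding et al., $g(\gamma)=1-f(L\gamma)$, where $f$ is the error rate and $L$ the spreading gain.

We keep their standing assumption: $g:[0,\bar\gamma]\to[0,1]$ is differentiable, strictly increasing and strictly convex, and $[0,\bar\gamma]$ contains all attainable SINRs. We call such a $g$ *admissible*.

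### 2.3 Remote State Estimation

The remote error covariance starts at $P_i(0)=\overline P_i$. It is reset to $\overline P_i$ when a packet arrives, and otherwise $P_i(k)=\mathcal H_i(P_i(k-1))$.

Suppose the powers are drawn independently in each slot from a joint law $\mu$. At time $k$, the last $t\le k$ packets of sensor $i$ have all been lost with probability $(1-\mathbb E_\mu v_i)^t$. Hence a strictly larger $\mathbb E_\mu v_i$ gives a strictly smaller $\mathbb E\operatorname{Tr}P_i(k)$ at every $k\ge1$.

### 2.4 Problem of Interest

We ask when self-enforcing coordination can reduce the estimation error of all sensors at once, whatever their energy budgets.

## 3. Multi-sensor Transmission Game

### 3.1 Game Theoretic Framework

**Players.** The players are the sensors $i\in\mathcal I$.

**Actions.** Sensor $i$ has power levels $0\le e_i^{(1)}<\dots<e_i^{(m_i)}$. Its budget is $\mathbb E a_i\le e_i^{\max}$, where $e_i^{(1)}<e_i^{\max}<e_i^{(m_i)}$. Write
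$$\underline q_i=h_ie_i^{(1)},\qquad \overline q_i=h_ie_i^{(m_i)},\qquad w_i=\overline q_i-\underline q_i .$$
The *range* and the *normalized budget* of sensor $i$ are
$$\rho_i=\frac{e_i^{(m_i)}}{e_i^{(1)}}\in(1,\infty],\qquad p_i=\frac{e_i^{\max}-e_i^{(1)}}{e_i^{(m_i)}-e_i^{(1)}}\in(0,1).$$
The hypothesis of Ding et al. is $p_1=\dots=p_N$.

**Utility.** As in their paper, the game is played one slot at a time, with utility $-\mathbb E\operatorname{Tr}P_i(k)$ given the past. This is a strictly increasing affine function of $v_i$, so we use $v_i$ as the utility.

### 3.2 Equilibrium and Coordination

**Definition 3.1.** A law $\mu$ on power profiles that meets all budgets is a *CE* if no sensor can increase its expected utility by replacing its recommended power with a randomized function of that recommendation, while still meeting its budget. An *NE* is a CE that is a product law.

This is the budget-respecting notion used in the proof of Theorem 4.6 of Ding et al. It is a special case of the constrained equilibria of Bernasconi et al. (2023). Recommendations are private.

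## 4. Main Results

### 4.1 The Set of Correlated Equilibria

For profiles using only extreme levels, let $z_i=1$ denote the highest level and $z_i=0$ the lowest. Define
$$\Delta_i=v_i|_{z_i=1}-v_i|_{z_i=0},\qquad \Gamma_i=(z_i-p_i)\Delta_i .$$
The function $\Delta_i$ does not depend on $z_i$.

**Theorem 4.1.** *A law $\mu$ is a CE if and only if it uses only extreme levels and*
$$\mathbb E_\mu z_i=p_i,\qquad \mathbb E_\mu\Gamma_i\ge0\qquad(i\in\mathcal I).\tag{1}$$

**Proof.** We start with the convexity argument that Ding et al. use for the NE. By property (P1) in the Appendix, a sensor strictly gains by replacing an intermediate level with the lottery on its extreme levels that has the same mean. So a CE uses only extreme levels, and only deviations to extreme levels need to be checked. A sensor with a slack budget gains by occasionally raising its power. Hence $\mathbb E_\mu z_i=p_i$ at a CE.

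Now let $\mu$ have these two properties, and put $D_b=\mathbb E_\mu[\Delta_i\mid z_i=b]>0$. Consider a deviation that moves probability $m_0$ from $z_i=0$ to $z_i=1$, and probability $m_1$ the other way. It is feasible exactly when $m_0\le m_1$, and it gains $m_0D_0-m_1D_1$. Thus no deviation is profitable exactly when $D_1\ge D_0$. Finally, $\mathbb E_\mu\Gamma_i=p_i(1-p_i)(D_1-D_0)$. ∎

Let $\pi$ be the law with independent $z_i\sim\mathrm{Bernoulli}(p_i)$. Since $\mathbb E_\pi\Gamma_i=0$, it is the unique NE, in agreement with Ding et al. (2017, Theorem 4.4). We call a CE $\mu$ *improving* if
$$\mathbb E_\mu v_i>\mathbb E_\pi v_i\quad\text{for every }i\in\mathcal I .$$

### 4.2 A Correlation Policy for Arbitrary Budgets

Set
$$T=\sigma^2+\sum_j\underline q_j,\qquad U=\sigma^2+\sum_j\overline q_j,\qquad R=\frac UT>1,\qquad \theta_i=\frac{R^2\underline q_i-\overline q_i}{R^2T-U}.$$
The denominator equals $R(U-T)>0$. Consider the condition
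$$\sum_i\theta_i^+\le1.\tag{2}$$

**Definition 4.2.** Assume (2), and let
$$\xi_i=\theta_i^++\frac1N\Big(1-\sum_j\theta_j^+\Big),\qquad r_i=\frac{\xi_i}{w_i},\qquad \varepsilon=\min\{\pi(\emptyset),\pi(\mathcal I)\}.$$
The mediator draws $z\sim\pi$ and, independently, a sensor $j$ with probability proportional to $r_j$.

- If $z=\emptyset$, it switches sensor $j$ to its highest level with probability $\varepsilon/\pi(\emptyset)$.
- If $z=\mathcal I$, it switches sensor $j$ to its lowest level with probability $\varepsilon/\pi(\mathcal I)$.

It then tells each sensor its own level.

The policy does not depend on $g$ or on the monitored processes.

**Theorem 4.3.** *For every admissible $g$ and all budgets, the policy of Definition 4.2 is an improving CE whenever (2) holds. Each of the following implies (2):*

*(a) $\max_i\rho_i\le(\min_i\rho_i)^2$, including the case where all $\rho_i=\infty$;*

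*(b) $\sum_i\underline q_i\le\sigma^2$.*

*For $N=2$, the same policy with $r_1=r_2=1$ is always an improving CE.*

**Proof.** Let $\mu$ be the law of the recommendations. For any function $F$, the difference $\mathbb E_\mu F-\mathbb E_\pi F$ equals $\varepsilon/\sum_jr_j$ times
$$\mathcal DF=\sum_jr_j\big[F(\{j\})-F(\emptyset)+F(\mathcal I\setminus\{j\})-F(\mathcal I)\big].$$

*Step 1: equilibrium.* We have $\mathcal Dz_i=0$ and
$$\begin{aligned}\mathcal D\Gamma_i={}&r_i\big[\Delta_i(\emptyset)-\Delta_i(\mathcal I)\big]+p_i\sum_{j\ne i}r_j\big[\Delta_i(\emptyset)-\Delta_i(\{j\})\big]\\&+(1-p_i)\sum_{j\ne i}r_j\big[\Delta_i(\mathcal I\setminus\{j\})-\Delta_i(\mathcal I)\big].\end{aligned}$$
Every bracket is positive by (P2). So (1) holds.

*Step 2: a lower bound on the gain.* Fix $i$ and put
$$I_0=T-\underline q_i,\qquad I_1=U-\overline q_i,\qquad \alpha=\frac{g'(\underline q_i/I_0)}{I_0^2},\qquad \beta=\frac{g'(\overline q_i/I_1)}{I_1^2}.$$
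The term $j=i$ of $\mathcal Dv_i$ is $\xi_iG$, where
$$G=\frac{\Delta_i(\emptyset)-\Delta_i(\mathcal I)}{w_i}>0 .$$
Since $g$ lies above its tangents, $\Delta_i(\emptyset)\ge\alpha I_0w_i$ and $\Delta_i(\mathcal I)\le\beta I_1w_i$. For $j\ne i$, the same tangents give
$$v_i(\{j\})-v_i(\emptyset)\ge-\frac{\alpha I_0\,\underline q_iw_j}{I_0+w_j}\ge-\alpha\underline q_iw_j,$$
$$v_i(\mathcal I\setminus\{j\})-v_i(\mathcal I)\ge\frac{\beta I_1\,\overline q_iw_j}{I_1-w_j}>\beta\overline q_iw_j .$$
Put $H=\alpha\underline q_i-\beta\overline q_i$. Using $\sum_j\xi_j=1$, we obtain
$$\mathcal Dv_i\ge\xi_iG-(1-\xi_i)H,\qquad G+H\ge\alpha T-\beta U.\tag{3}$$
The first inequality is strict unless $\xi_i=1$, and in that case $\mathcal Dv_i=G>0$. It therefore suffices to show that $\xi_iG-(1-\xi_i)H\ge0$. This is clear if $H\le0$, so assume $H>0$.

*Step 3: the choice of weights.* Let $\Lambda=R\underline q_i-\overline q_i$. Then
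$$I_1-RI_0=\Lambda,\qquad \frac{\underline q_i}{I_0}-\frac{\overline q_i}{I_1}=\frac{T\Lambda}{I_0I_1}.$$
As $g'$ is nonnegative and increasing, $\Lambda\ge0$ implies $\alpha\ge R^2\beta$, and $\Lambda\le0$ implies $\alpha\le R^2\beta$. Expanding the definitions now gives
$$\theta_i(\alpha T-\beta U)-H=\frac{(\alpha-R^2\beta)\Lambda}{R^2-R}\ge0.\tag{4}$$
If $\theta_i\le0$, then $\Lambda\le0$, and so $H\le\beta(R^2\underline q_i-\overline q_i)\le0$. This was excluded, so $\theta_i>0$. By (3) and (4),
$$\xi_i(G+H)\ge\theta_i(G+H)\ge\theta_i(\alpha T-\beta U)\ge H .$$
Hence $\mathcal Dv_i>0$.

*Step 4: the sufficient conditions.* Since $R^2T-U=(R^2-1)\sigma^2+\sum_i(R^2\underline q_i-\overline q_i)$, condition (2) is equivalent to
$$\sum_i(\overline q_i-R^2\underline q_i)^+\le(R^2-1)\sigma^2.\tag{5}$$

Assume (a). If $R\ge\min_i\rho_i$, then every $\rho_i\le R^2$ and the left side of (5) is zero. Otherwise $\overline q_i\ge R\underline q_i$ for every $i$. Then
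$$Rw_i-(R^2\underline q_i-\overline q_i)=(R+1)(\overline q_i-R\underline q_i)\ge0,$$
so $\theta_i^+\le w_i/(U-T)$. These bounds sum to one.

Assume (b). Then $T\le2\sigma^2$, and the left side of (5) is at most
$$\sum_iw_i=(R-1)T\le2(R-1)\sigma^2\le(R^2-1)\sigma^2.$$

Finally, for $N=2$ and $r_1=r_2=1$, Step 1 applies unchanged and $\mathcal Dv_i=2[\Delta_i(\emptyset)-\Delta_i(\mathcal I)]>0$. ∎

Condition (a) covers every network of identical radios, whatever their gains, budgets and noise level. We next show that neither (a) nor (b) can be relaxed by changing its constant.

**Theorem 4.4.** *Fix either*

*(a) numbers $\rho>1$ and $\rho'\in(\rho^2,\infty)$, or*

*(b) a number $c>1$.*

*There is a network with an admissible polynomial $g$ in which, for every choice of budgets, any CE that is better than the NE for one sensor is worse for another. In case (a), one sensor has range $\rho'$ and all others have range $\rho$. In case (b), $\sum_i\underline q_i\le c\sigma^2$.*

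**Proof.** We make a combination $\sum_i\lambda_iv_i$, with all $\lambda_i>0$, an affine function of $z$. By Theorem 4.1, its expectation is then the same at every CE as at the NE, which proves the claim.

*Step 1: the network.* Sensors $1,\dots,n$ have received powers in $\{1/n,\rho/n\}$. Sensor $N=n+1$ has received power $q\in\{q_-,q_+\}$, where $0<q_-<q_+$. Its SINR is $q/s$, with
$$s=\sigma^2+\sum_{i\le n}q_i\in[s_0,s_1]=[\sigma^2+1,\ \sigma^2+\rho].$$
For a constant $b$, define
$$D(s,q)=\frac{s^2}{q}\Big(\frac{q+\sigma^2}{(s+q)^2}-b\Big).$$
In Step 3 we choose the parameters, independently of $n$, so that
$$\frac{q_-}{s_0}<\frac{q_+}{s_1},\qquad b>q_+(q_++\sigma^2),\qquad D(s_1,q_-)>0,\qquad D(s_0,q_-)<D(s_1,q_+).\tag{6}$$
Since $s\ge1$, the second inequality gives
$$\partial_sD=\frac{2s}{q}\Big(\frac{q(q+\sigma^2)}{(s+q)^3}-b\Big)<0.$$

*Step 2: the arrival function.* Let $\psi(\gamma)=\gamma+\gamma^2$. The fraction of the first $n$ sensors at their highest level is $x=(s-s_0)/(\rho-1)$. Hence $\sum_{i\le n}\psi(\gamma_i)=W_n(s,q)$, where
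$$W_n(s,q)=nx\,\psi\Big(\frac{\rho/n}{s+q-\rho/n}\Big)+n(1-x)\,\psi\Big(\frac{1/n}{s+q-1/n}\Big).$$
Regard this as a function of real $s\in[s_0,s_1]$. As $n\to\infty$, it converges in $C^2$ to $(s-\sigma^2)/(s+q)$. Therefore
$$D_n(s,q)=\frac{s^2}{q}\big(\partial_sW_n(s,q)-b\big)$$
converges in $C^1$ to $D$.

Fix $n$ so large that $\partial_sD_n<0$, the last two inequalities of (6) hold for $D_n$, and $\gamma_*=\rho/(n\sigma^2)<q_-/s_1$. The first $n$ sensors have SINRs in $[0,\gamma_*]$.

Prescribe $g'$ on three disjoint intervals by
$$g'=\lambda\psi'\ \text{ on }[0,\gamma_*],\qquad g'(q/s)=D_n(s,q)\ \text{ for }s\in[s_0,s_1],\ q\in\{q_-,q_+\}.$$
For small $\lambda>0$, this function is positive, has positive derivative on each interval, and increases across the two gaps. It therefore extends to the derivative of a $C^2$ function $g$ on $[0,q_+/s_0]$ with $g(0)=0$ and $g',g''>0$.

By construction, $\partial_s[W_n(s,q)+g(q/s)]=b$. Thus
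$$\lambda^{-1}\sum_{i\le n}v_i+v_N=bs+(\text{a function of }z_N),$$
which is affine in $z$.

Approximate $g$ in $C^2$ by a polynomial, and add a small interpolation polynomial to restore its values at $0$ and at the finitely many attainable SINRs. This preserves $g',g''>0$ and the identity above. Rescaling makes $g$ admissible.

*Step 3: the parameters.* For (a), take
$$q_-=\eta,\qquad q_+=\rho'\eta,\qquad \sigma^2=\eta^2,\qquad b=\frac{\eta}{2\rho^2}.$$
The first two inequalities of (6) hold for small $\eta>0$. As $\eta\to0$,
$$D(s_1,q_-)\to\frac12,\qquad D(s_0,q_-)\to1-\frac1{2\rho^2},\qquad D(s_1,q_+)\to1-\frac1{2\rho'}.$$
Since $\rho'>\rho^2$, the other two also hold for small $\eta$.

For (b), fix $\sigma^2\in(1/c,1)$ and let $\phi(q)=(q+\sigma^2)/(s_0+q)^2$. Then $\phi(0)>0$ and $\phi'(0)=(1-\sigma^2)/s_0^3>0$. Take $q_-=\eta$, $q_+=2\eta$ and $b=\phi(\eta/2)$. As $\eta\to0$,
$$D(s_0,q_-)\to\tfrac12s_0^2\phi'(0),\qquad D(s_0,q_+)\to\tfrac34s_0^2\phi'(0).$$
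So for small $\eta$, (6) holds with $s_1$ replaced by $s_0$, and $\sum_i\underline q_i=1+\eta\le c\sigma^2$. By continuity, (6) holds for $\rho$ slightly larger than $1$. ∎

### 4.3 Sensors That Can Stay Silent

Suppose now that $e_i^{(1)}=0$ for all $i$. Let
$$v_i^\star=g(0)+p_i\Delta_i(\emptyset).$$
By convexity,
$$v_i\le g(h_ia_i/\sigma^2)\le g(0)+\frac{a_i}{e_i^{(m_i)}}\Delta_i(\emptyset).$$
So no law meeting the budgets gives sensor $i$ more than $v_i^\star$, which is what it could obtain alone on the channel. Its *interference loss* at the NE is $v_i^\star-\mathbb E_\pi v_i$, and this is positive by (P2).

Put
$$\ell=\sum_ip_i,\qquad \pi_0=\prod_i(1-p_i),\qquad \vartheta=\min\Big\{1,\ \frac{\pi_0}{\pi_0+\ell-1}\Big\}.$$
Here $\pi_0>1-\ell$ because $N\ge2$. Also, $\vartheta=1$ exactly when $\ell\le1$.

**Theorem 4.5.** *If $e_i^{(1)}=0$ for all $i$, then*
$$\mu=(1-\vartheta)\pi+\vartheta\Big(\sum_jp_j\delta_{\{j\}}+(1-\ell)\delta_\emptyset\Big)$$
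*is a CE, and for every $i$,*
$$\mathbb E_\mu v_i-\mathbb E_\pi v_i=\vartheta\,(v_i^\star-\mathbb E_\pi v_i).\tag{7}$$
*If $\ell\le1$, it is simultaneously optimal for all sensors among all laws meeting the budgets. For every budget vector $p$ and every $\vartheta'>\vartheta$, there is such a network in which no CE recovers at least a fraction $\vartheta'$ of every sensor's interference loss.*

**Proof.** Let $\zeta$ be the signed measure in parentheses. It has total mass one and marginals $p_i$. Only its mass at $\emptyset$ can be negative, and
$$\mu(\emptyset)=\pi_0-\vartheta(\pi_0+\ell-1)\ge0.$$
So $\mu$ is a probability law. Direct evaluation gives
$$\int\Gamma_i\,d\zeta=p_i\sum_{j\ne i}p_j\big[\Delta_i(\emptyset)-\Delta_i(\{j\})\big]>0,\qquad \int v_i\,d\zeta=v_i^\star .$$
This proves (1) and (7). For $\ell\le1$, every sensor attains its upper bound $v_i^\star$.

For the last claim, only $\ell>1$ and $\vartheta'\le1$ need to be considered. Take $\overline q_i=\sigma^2$ for all $i$, and $g(\gamma)=(\gamma+\eta\gamma^2)/2$ on $[0,1]$ with $0<\eta<1$. When $K\ge1$ sensors transmit at their highest level, each has SINR $1/K$, so $2\sum_iv_i=1+\eta/K$.

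Thus $2\sum_i\mathbb Ev_i$ is at most $1+\eta$ at every CE, and at least $1-\pi_0$ at the NE. Also $2\sum_iv_i^\star\ge\ell$. Recovering a fraction $\vartheta'$ for every sensor would require
$$1+\eta\ge(1-\vartheta')(1-\pi_0)+\vartheta'\ell=1+(\vartheta'-\vartheta)(\pi_0+\ell-1).$$
This fails for small $\eta$. ∎

**Remark 1.** For $\ell\le1$ this policy is ordinary time sharing, and with equal budgets it then coincides with a policy of Ding et al. The gains in Theorems 4.3 and 4.5 can be exponentially small in $N$. The last part of Theorem 4.5 shows that under heavy load this is unavoidable in the worst case.

### 4.4 Arbitrary Power Levels

The next result shows that, with four or more sensors, examples such as those of Theorem 4.4 require an exactly tuned noise level. The idea of perturbing a mixed NE while controlling finitely many linear functionals is also used by Rudov et al. (2026). The work here is to prove the necessary rank condition for SINR payoffs.

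Every function on $\{0,1\}^N$ has an expansion
$$F=\sum_{S\subseteq\mathcal I}\widehat F(S)\chi_S,\qquad \chi_S=\prod_{j\in S}(z_j-p_j).$$
The coefficient $\widehat F(S)$ is the $\pi$-average of the mixed difference of $F$ in the coordinates of $S$. Write $v_i=B_i+\Gamma_i$, where
$$B_i=(1-p_i)v_i|_{z_i=0}+p_iv_i|_{z_i=1}.$$

**Theorem 4.6.** *Let $N\ge4$, and let $g$ be admissible and real-analytic in a neighborhood of $[0,\bar\gamma]$. Fix any power levels, gains and budgets, and any $\sigma_0^2>0$ at which all SINRs lie in $[0,\bar\gamma]$. Then an improving CE exists for all but finitely many $\sigma^2\in[\sigma_0^2,\infty)$.*

**Proof.** Let $M$ be the matrix whose rows are indexed by the sets $S$ with $|S|\ge2$ and whose $2N$ columns are $\widehat B_i$ and $\widehat\Gamma_i$.

*Step 1: full column rank suffices.* For small coefficients $x_S$, the formula
$$\mu(z)=\pi(z)\Big(1+\sum_{|S|\ge2}x_S\frac{\chi_S(z)}{\mathbb E_\pi\chi_S^2}\Big)$$
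defines a law with marginals $p_i$, and $\mathbb E_\mu F=\mathbb E_\pi F+\sum_{|S|\ge2}x_S\widehat F(S)$. If $M$ has rank $2N$, then for small $\eta>0$ we can arrange $\mathbb E_\mu B_i=\mathbb E_\pi B_i$ and $\mathbb E_\mu\Gamma_i=\eta$ for all $i$. This is a CE in which every sensor gains $\eta$.

*Step 2: the matrix at large noise.* Let $t=1/\sigma^2$, and write $g(\gamma)=g(0)+c\gamma^m+O(\gamma^{m+1})$ with $c>0$ and $m\ge1$. For fixed $q$, the function
$$t^{-m}\Big[g\Big(\frac{tq}{1+y}\Big)-g(0)\Big]$$
is analytic in $(t,y)$ near $(0,0)$, and equals $cq^m(1+y)^{-m}$ at $t=0$. Its $k$-th derivative in $y$ at the origin is $cq^mc_k$, where
$$c_k=(-1)^km(m+1)\cdots(m+k-1).$$

For sensor $i$ we have $y=t\sum_{j\ne i}q_j$, and switching sensor $j$ changes $y$ by $tw_j$. Let $k=|S|\ge2$ and $w_S=\prod_{j\in S}w_j$. The mean value theorem for mixed differences gives, as $t\to0$,
$$\widehat B_i(S)=\mathbb 1[i\notin S]\;t^{m+k}w_S\,\big(b_ic_k+o(1)\big),$$
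$$\widehat\Gamma_i(S)=\mathbb 1[i\in S]\;t^{m+k-1}w_S\,\big(d_ic_{k-1}+o(1)\big),$$
where $b_i=c\,[p_i\overline q_i^{\,m}+(1-p_i)\underline q_i^{\,m}]>0$ and $d_i=c\,(\overline q_i^{\,m}-\underline q_i^{\,m})/w_i>0$.

Divide row $S$ by $t^kw_Sc_{k-1}$, column $\widehat B_i$ by $-t^mb_i$, and column $\widehat\Gamma_i$ by $t^{m-1}d_i$. The rescaled matrix converges as $t\to0$. A vector $(\alpha,\beta)$ in the kernel of the limit satisfies
$$(m+|S|-1)\sum_{i\notin S}\alpha_i+\sum_{i\in S}\beta_i=0\qquad(|S|\ge2).$$

Because $N\ge4$, for both $k=2$ and $k=3$ we can compare two $k$-sets that differ by exchanging any given pair of sensors. This shows that $\beta_i-(m+k-1)\alpha_i$ is independent of $i$ for both values of $k$. So all $\alpha_i$ are equal and all $\beta_i$ are equal. The row $S=\mathcal I$ gives $\beta=0$, and a row with $|S|=2$ then gives $\alpha=0$. Hence $M$ has rank $2N$ for small $t>0$.

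*Step 3: analyticity.* Some $2N\times2N$ minor of $M$ is therefore not identically zero. It is analytic in $t$ on a neighborhood of $[0,1/\sigma_0^2]$, so it has finitely many zeros in that interval. ∎

## 5. Examples

### 5.1 Comparison with the Common-Signal Policy

Let $N=3$, $\underline q_i=0$, $\overline q_i=\sigma^2$, $p_i=5/6$, and $g(\gamma)=\gamma^3$ on $[0,1]$. When $K\ge1$ sensors transmit, $\sum_iv_i=K^{-2}$.

The policy of Ding et al. selects one sensor uniformly at random. That sensor transmits with probability $\alpha$, and the others do so independently with probability $\beta$. Their formula (21) gives the two parameter pairs below.

| Policy | $\sum_i\mathbb E v_i$ |
|---|---|
| Ding et al., $(\alpha,\beta)=(1/2,\,1)$ | $13/72\approx0.1806$ |
| Ding et al., $(\alpha,\beta)=(1,\,3/4)$ | $7/32\approx0.2188$ |
| NE | $1715/7776\approx0.2206$ |
| Theorem 4.5, $\vartheta=1/325$ | $\approx0.2276$ |

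By symmetry, each sensor receives one third of each total. So both common-signal equilibria are worse than the NE for every sensor. The argument in Ding et al. compares a sensor's strategies while the others keep their correlated strategies. That verifies the equilibrium property, but it does not compare the payoffs of two different equilibria.

### 5.2 Three Sensors

We show that Theorem 4.6 fails for $N=3$. Take
$$p_i=\tfrac12,\qquad \sigma^2=1,\qquad q_1,q_2\in\{989,990\},\qquad q_3\in\{10,20\},$$
and put
$$\kappa=10^6\Big(\frac1{1000}-\frac1{1001}-\frac1{1010}+\frac1{1011}\Big)\in(0.0196,\,0.0197).$$

Let $g_0$ be linear on each of the intervals
$$\Big[\tfrac{10}{1981},\tfrac{10}{1980}\Big],\quad\Big[\tfrac{10}{1980},\tfrac{10}{1979}\Big],\quad\Big[\tfrac{20}{1981},\tfrac{20}{1980}\Big],\quad\Big[\tfrac{20}{1980},\tfrac{20}{1979}\Big],$$
with increments $1$, $4$, $8$ and $11-2\kappa$, respectively. The slopes are $1980$ times $198.1$, $791.6$, $792.4$ and approximately $1084.6$. They increase and are below $10^7$. So $g_0$ can be completed to an increasing convex function on $[0,1]$ with slope $10^7$ on $[1/2,1]$.

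Rescaling a sensor's utility changes neither the equilibria nor its preferences. We therefore compute with $v_i=g_0(\gamma_i)/10$ for $i=1,2$ and $v_3=g_0(\gamma_3)$. Then $\Delta_1=10^6/(1000+z_2+10z_3)$, which gives
$$\widehat\Gamma_1(\mathcal I)=\kappa,\quad \widehat\Gamma_1(\{1,2\})\in(-1,0),\quad \widehat\Gamma_1(\{1,3\})\in(-10,0),\quad \widehat B_1(\{2,3\})=989.5\,\kappa>19.$$
Sensor 2 is symmetric. For sensor 3, the four increments give
$$\widehat\Gamma_3(\mathcal I)=-2\kappa,\qquad \widehat\Gamma_3(\{1,3\})=\widehat\Gamma_3(\{2,3\})=-(7-\kappa),\qquad \widehat B_3(\{1,2\})=3-\kappa .$$

Thus $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ has no cubic term, and
$$\lambda_i=-\frac{\widehat\Gamma(\mathcal I\setminus\{i\})}{\widehat B_i(\mathcal I\setminus\{i\})}\in(0,1)\qquad(i=1,2,3).$$
It follows that
$$\Gamma+\sum_i\lambda_iB_i=\sum_i\big[\lambda_iv_i+(1-\lambda_i)\Gamma_i\big]$$
is affine in $z$. By Theorem 4.1, every law satisfying (1) obeys
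$$\sum_i\lambda_i(\mathbb E_\mu v_i-\mathbb E_\pi v_i)=-\sum_i(1-\lambda_i)\,\mathbb E_\mu\Gamma_i\le0 .$$

This argument survives small changes of $g_0$ in the uniform norm and small changes of $\sigma^2$. Indeed, rescaling $v_3$ by a factor near one again cancels the cubic term, and the inequalities $0<\lambda_i<1$ are strict.

Replace $g_0$ by a sufficiently close Bernstein polynomial, which is increasing and convex. Add a small positive multiple of $\gamma+\gamma^2$, and normalize the range to $[0,1]$. The result is an admissible polynomial $g$ for which no improving CE exists at any $\sigma^2$ in an interval around $1$.

## 6. Conclusion

In the one-slot transmission game with a convex arrival function, equal budgets are neither necessary nor sufficient for coordination to benefit every sensor. An explicit policy does so for all budgets under either of two conditions on the power levels, each with an optimal constant. When sensors can stay silent, the best gain that can be guaranteed from the budgets is known exactly. For analytic arrival functions, only three-sensor networks can lack an improving CE throughout an interval of noise levels. We have not treated sensors that plan their deviations over several slots.

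## Appendix A. Properties of the Utility Function

The following facts correspond to the appendix of Ding et al. (2017). We include a proof that allows zero power.

**(P1)** With the other powers fixed, $v_i$ is strictly increasing and strictly convex in $a_i$.

**(P2)** $\Delta_i$ is positive and strictly decreasing in each $z_j$ with $j\ne i$.

**Proof.** The SINR $\gamma_i$ is a positive multiple of $a_i$. This gives (P1) and $\Delta_i>0$.

Put $y=1/(\sigma^2+\sum_{j\ne i}q_j)$, so that $\Delta_i=g(\overline q_iy)-g(\underline q_iy)$. Its derivative in $y$ is
$$\overline q_i\,g'(\overline q_iy)-\underline q_i\,g'(\underline q_iy)>0,$$
because $g'$ is nonnegative and strictly increasing. Raising $z_j$ strictly decreases $y$, which proves (P2). ∎
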